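\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{asum}{Assumption}
\newcommand{\pf}{\noindent\textbf{Proof}: }
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Hall}{\mathcal{H}_{\mathrm{all}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{When Matched Disturbance Rejection with an Uncertain Storage Function Forces Passivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies matched disturbances produced by a port-Hamiltonian (PH) generator that is coupled to the plant and whose storage function is uncertain and need not be quadratic. Rejection means that all states remain bounded and the plant state converges. We allow every smooth finite-dimensional controller, adaptive or not, whose set of rest states is bounded. Under a nondegeneracy condition at the equilibrium, we prove in two situations that a rejecting controller must make the plant passive toward the generator from at least one rest state. In the first, the Hessian of the storage is known up to a relative error $\eps$, and the generator has $p+3$ undamped modes whose frequencies agree within that error, where $p$ is the number of its port variables. Here $\eps$ may be arbitrarily small. In the second, the storage is arbitrary, and the generator has dimension at least three and an invertible structure matrix. In both situations we deduce an algebraic necessary and sufficient condition for solvability. It applies to strictly damped plants with matched full-rank coupling and constant generator damping, provided the plant has a single input, or a quadratic energy and a constant input matrix. When the condition holds, one static feedback works for all storage functions. An example with $N$ modes, whose best achievable tolerance is of order $1/N$, shows that the frequency condition has the right order.
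\end{abstract}

\section{Introduction}
Many disturbances come from a physical system that is attached to the plant, such as a flexible payload, a sloshing liquid or a resonant network. The plant then acts back on the source of the disturbance and can feed energy into it. The way in which the two systems are connected is usually known. The energy function of the source is known less well, and a quadratic model of it is only an approximation. It is therefore natural to ask which controllers tolerate an error in this function.

Port-Hamiltonian (PH) models suit this question because they separate the interconnection from the stored energy. Energy-based designs aim at a closed loop whose total energy cannot increase. That property is a convenient sufficient condition for stability, but it restricts both the controller and the admissible couplings. One might hope that a controller which estimates the storage, or which is passive only near the frequencies of the source, could avoid these restrictions.

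Generators with quadratic storage have received much attention. Constant and sinusoidal matched disturbances are rejected in a PH setting in~\cite{fer1,fer2}. Recent work treats passive linear plants with known frequencies~\cite{li} and nonlinear plants with unknown frequencies~\cite{he}. Harandi et al.~\cite{har} introduced the coupled PH model used below. They estimate an unknown storage matrix under structural conditions chosen to keep the closed loop in PH form. These results provide sufficient conditions. In the opposite direction, Bin, Astolfi and Marconi~\cite{bin} showed, for generators on which the plant does not act, that smooth finite-dimensional regulators cannot maintain exact regulation under unstructured perturbations.

The closest earlier results are converse passivity theorems. Colgate and Hogan~\cite{col} proved that a linear time-invariant system which is stable with every passive environment must be passive. Khong and van der Schaft~\cite{kho} obtained input-output versions for a class of linear time-varying systems, and noted that a full state-space version appears to be nontrivial. For a nonlinear system that is not passive, Stramigioli~\cite{str} constructed passive environments that extract arbitrarily much energy. In all three works, the whole environment may be designed against the system. Kharitenko and Scherer~\cite{kha} constructed gradients of convex functions that violate gain bounds for linear discrete-time systems, after enlarging the dimension. We share with them the idea of interpolating a function along a bad trajectory.

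In this paper, the dimension, interconnection and damping of the generator are fixed. Only its storage function varies, and it may be confined to an arbitrarily small neighborhood of one quadratic function. The plant and the controller are nonlinear. The contributions are the following. They concern smooth controllers with a bounded set of rest states, at a nondegenerate equilibrium (Assumption~\ref{as1}).
\begin{itemize}
\item If the generator has a cluster of $p+3$ undamped modes, rejection under a small error in the storage forces passivity from some rest state, at all amplitudes and all frequencies (Theorem~\ref{th1}a).
\item If the storage is arbitrary, the same conclusion holds for every generator of dimension at least three with an invertible structure matrix, damped or not (Theorem~\ref{th1}b).
\item For the plants and couplings of Assumption~\ref{as3}, solvability in either situation is equivalent to a collocation condition. It is also equivalent to the existence of a static feedback that gives a PH closed loop and works for all storage functions (Theorem~\ref{th2}).
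\item For a family of generators with $N$ modes, the largest storage error that any of these controllers can tolerate is of exact order $1/N$ (Theorem~\ref{th3}).
\end{itemize}

\textbf{Notation}. Smooth means $C^\infty$. We write $|x|_A^2=x^\top Ax$, and $\mathbb{B}$ is the open unit ball. A nonnegative function is \emph{proper} if it tends to infinity with its argument. We identify $\mathbb{C}^k$ with $\R^{2k}$, so that $a^\top b=\operatorname{Re}\sum_j\bar a_jb_j$ and multiplication by $\ii$ is a skew-symmetric matrix. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Main Results}
The argument has three parts. First, for a suitable storage function, no controller can cancel the disturbance indefinitely, so a successful controller must bring the generator to rest. Second, this ability allows any violation of passivity to be repeated forever. Third, the repeated violation is reproduced exactly by an autonomous generator with an admissible storage function.

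\subsection{Problem formulation}
Consider the model of~\cite{har} with a general storage function $H$:
\begin{equation}\label{dyn}
\begin{aligned}
\dot x&=F_1(x)\nabla H_1(x)+J(x)e+G(x)(u-d),\\
\dot\omega&=f(x,e):=F_2(x)e-J^\top(x)\nabla H_1(x),\\
d&=G_\omega^\top e,\qquad e=\nabla H(\omega).
\end{aligned}
\end{equation}
Here $x\in\R^n$ is the plant state, $\omega\in\R^{n'}$ is the generator state, and $u,d\in\R^m$ are the control and the disturbance. We call $e$ the \emph{effort}. All data are smooth, $G_\omega$ is constant, $G(x)$ has full column rank, and $H_1$ attains its minimum at $x^*$. For $k=1,2$ we have $F_k=J_k-R_k$, with $J_k$ skew-symmetric and $R_k$ symmetric. No sign is imposed on $R_2$. Put
\[
B(x)=J(x)-G(x)G_\omega^\top .
\]
Let $p$ be the dimension of the space spanned by the rows of $G_\omega^\top$ and of all the matrices $J(x)$. If $J=GJ_n$ with $J_n$ constant, then $p\le2m$.

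Let $\Hall$ be the set of smooth, nonnegative, proper functions on $\R^{n'}$. For $L\succ0$ and $0<\eps<1$, let $\Hc(L,\eps)\subset\Hall$ consist of the smooth functions with $H(0)=0$, $\nabla H(0)=0$ and
\[
(1-\eps)L\preceq\nabla^2H(\omega)\preceq(1+\eps)L\quad\text{for all }\omega .
\]

A \emph{controller} is a system
\begin{equation}\label{con}
\dot\xi=\phi(x,\xi),\qquad u=\alpha(x,\xi),\qquad \xi\in\Xi\subset\R^\ell .
\end{equation}
The order $\ell\ge0$ is arbitrary, and $\phi,\alpha$ are smooth on $\R^n\times\R^\ell$. The set $\Xi$ is nonempty, closed, and forward invariant for every continuous signal $x(\cdot)$. Write $z=(x,\xi)\in\mathcal{X}:=\R^n\times\Xi$.

The controller \emph{rejects on} a class $\Hc$ if, for every $H\in\Hc$ and every initial state in $\mathcal{X}\times\R^{n'}$, the solution $(z,\omega)$ is bounded in forward time and $x(t)\to x^*$. No uniformity in $H$ is required. Unlike~\cite{har}, we always require the generator state to remain bounded.

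A \emph{rest state} is a point $(x^*,\xi)$ such that $\xi$ lies on a bounded solution $\xi:\R\to\Xi$ of
\[
\dot\xi=\phi(x^*,\xi),\qquad\alpha(x^*,\xi)\equiv0 .
\]
The set of rest states is denoted by $\mathcal{Z}$.

\begin{asum}\label{as1}
\textbf{a)} $F_2(x^*)$ is invertible and $B(x^*)\ne0$.

\textbf{b)} The set $\mathcal{Z}$ is bounded. \hfill$\square$
\end{asum}

Part a) excludes constant disturbance modes and says that the generator acts on the plant. Part b) holds for static feedback and for detectable linear controllers. It also holds for adaptive laws made of input-to-state stable filters and of estimates confined to a compact set. A limit of uniformly bounded solutions is a bounded solution, so part b) makes $\mathcal{Z}$ compact.

To define passivity, remove the relation $e=\nabla H(\omega)$ and regard $e$ as a free piecewise continuous input of (\ref{dyn}), (\ref{con}). In this system we write $q$ in place of $\omega$, so that $\dot q=f(x,e)$. The work delivered to the storage is
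\begin{equation}\label{work}
W(t)=\int_0^te^\top f(x,e)\,dt' .
\end{equation}
A state $z\in\mathcal{X}$ is \emph{passive} if $W(t)\le0$ along every solution that starts at $z$, for every input and as long as the solution exists.

Two facts will be used repeatedly. The equations are invariant under translations of $q$. They are also affine in $e$. Hence, by Gronwall's inequality, $(z,q,W)$ on a compact time interval depends continuously on the initial state and, among uniformly bounded inputs, on the input in the $L^1$ norm.

\subsection{Necessity of passivity}
The first lemma selects a storage function whose free motions the controller cannot imitate. Its proof is a dimension count of the kind used for generic observability~\cite{aey}.

\begin{lem}\label{lm1}
Let Assumption~\ref{as1}a hold, and let the controller reject on $\Hc(L,\eps)$. Then there is $H_*\in\Hc(L,\eps)$ for which every closed-loop solution satisfies $\omega(t)\to0$ and $\operatorname{dist}(z(t),\mathcal{Z})\to0$. In particular, $\mathcal{Z}\ne\emptyset$. \hfill$\square$
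\end{lem}

\pf Put $r=n'+\ell$ and
\[
H_\theta(\omega)=\tfrac12|\omega|_L^2+|\omega|^2\exp(-|\omega|^2)\,\pi_\theta(\omega),
\]
where $\pi_\theta$ is the general polynomial of degree at most $r+1$, with coefficient vector $\theta$. For $\theta$ in a small open ball, $H_\theta\in\Hc(L,\eps)$. The vector field $X=F_2(x^*)\nabla H_\theta$ then vanishes only at $\omega=0$. At every $\omega\ne0$, variations of $\theta$ produce arbitrary variations of the derivatives of $H_\theta$ up to order $r+1$.

Let $b^\top$ be a nonzero row of $B(x^*)$, and let $\beta(\xi)$ be the corresponding component of $G(x^*)\alpha(x^*,\xi)$. For $0\le j\le r$, let $\Phi_j(\theta,\omega,\xi)$ be the $j$th time derivative of $b^\top\nabla H_\theta(\omega)+\beta(\xi)$ along
\begin{equation}\label{free}
\dot\omega=X(\omega),\qquad\dot\xi=\phi(x^*,\xi).
\end{equation}
By induction, $\Phi_j$ equals $D^{j+1}H_\theta[b,X,\dots,X]$ plus terms that involve derivatives of $H_\theta$ only up to order $j$.

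Fix $\omega\ne0$ and choose $\lambda$ with $\lambda^\top b\ne0$ and $\lambda^\top X\ne0$. Vary the Taylor polynomial of $H_\theta$ at $\omega$ by $(\lambda^\top(\cdot-\omega))^{j+1}$. This leaves $\Phi_0,\dots,\Phi_{j-1}$ unchanged and changes $\Phi_j$ at the nonzero rate $(j+1)!(\lambda^\top b)(\lambda^\top X)^j$. Thus $\Phi=(\Phi_0,\dots,\Phi_r)$ is a submersion on $\{\omega\ne0\}$. Its zero set there is empty or a manifold of dimension
\[
\dim\theta+n'+\ell-(r+1)=\dim\theta-1 .
\]
The projection of this set to the $\theta$-space has measure zero. Choose $\theta$ in the ball and outside the projection, and put $H_*=H_\theta$.

Every closed-loop solution is bounded and has $x\to x^*$. Its limit set is therefore a nonempty union of bounded complete solutions with $x\equiv x^*$. These satisfy (\ref{free}) and
\[
B(x^*)\nabla H_*(\omega)+G(x^*)\alpha(x^*,\xi)\equiv0 .
\]
Hence $\Phi=0$ on them, which forces $\omega=0$. Since $G(x^*)$ is injective, $\alpha\equiv0$ as well. So the limit set lies in $\mathcal{Z}\times\{0\}$. \hfill$\blacksquare$

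An excursion that delivers positive work may leave the controller in a different state, and it displaces $q$. The next lemma undoes both effects at a negligible cost. It uses the familiar fact that charging a capacitor in many small steps wastes little energy.

\begin{lem}\label{lm2}
Let Assumption~\ref{as1} hold, let the controller reject on some $\Hc(L,\eps)$, and suppose that no rest state is passive. Then $\mathcal{Z}$ has a compact neighborhood $K$ in $\mathcal{X}$ with the following property. For every $\Delta\in\R^{n'}$ there are $c_0,C_0>0$ and finitely many inputs $e_j\in C_c^\infty((0,T_j))$ such that each $(z,q)\in K\times\overline{\mathbb{B}}$ is steered by one of them into $\operatorname{int}K\times(\Delta+\mathbb{B})$, with
\[
W(T_j)>c_0,\qquad |z|+|q|+|W|<C_0\ \text{ on }[0,T_j].
\]
The interior is taken in $\mathcal{X}$. \hfill$\square$
\end{lem}

\pf The states that are not passive form an open subset of $\mathcal{X}$ containing the compact set $\mathcal{Z}$. Choose $K$ inside this subset.

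Fix an initial point in $K\times\overline{\mathbb{B}}$. Some input delivers work $W_1>0$ and ends at a point $(z_1,q_1)$. For an integer $k\ge2$ put $r_i=q_1+i(\Delta-q_1)/k$. For $i=1,\dots,k$ in turn, apply
\[
e=\nabla H_*(q-r_i).
\]
During stage $i$, the pair $(z,q-r_i)$ solves the closed loop of Lemma~\ref{lm1}. We may therefore end the stage at a finite time at which $z\in\operatorname{int}K$ and $|q-r_i|\le1/k$.

The work delivered in stage $i$ is the increment of $H_*(q-r_i)$. At the start of the stage, $|q-r_i|\le(1+|\Delta-q_1|)/k$. Since $0\le H_*(\omega)\le|\omega|_L^2$, this work is at least $-C/k^2$, with $C$ independent of $k$. The total work is at least $W_1-C/k$, which is positive for large $k$.

Record the resulting effort as a function of time on $[0,T]$. Approximate it in $L^1$ by uniformly bounded functions in $C_c^\infty((0,T))$. A close approximation still delivers positive work and ends in the open target set. The same input does so from a neighborhood of the initial point, with a uniform positive lower bound on the work and a uniform bound on the solution. Finitely many such neighborhoods cover $K\times\overline{\mathbb{B}}$. \hfill$\blacksquare$

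The inputs of Lemma~\ref{lm2} may be large, and they may be much faster or slower than the generator. The following assumption allows an almost linear generator to produce them nevertheless.

\begin{asum}\label{as2}
There are linear coordinates $\omega=(v,w)$, with $w\in\mathbb{C}^{p+3}$, in which
\[
F_2(x)=\operatorname{diag}(F_v(x),\ii),\qquad
|\omega|_L^2=|v|_{L_v}^2+\sum_j\nu_j|w_j|^2,
\]
and $(1-\eps)\max_j\nu_j<(1+\eps)\min_j\nu_j$. \hfill$\square$
\end{asum}

No condition is placed on how strongly these modes are coupled to the plant. Suppose, for instance, that $F_2$ is constant, skew-symmetric and invertible. By Williamson's normal form~\cite{wil}, the generator then splits into $N=n'/2$ modes of the above form, where $\pm\ii\nu_j$ are the eigenvalues of $F_2L$. If all $\nu_j$ lie in $[\nu_-,\nu_+]$, the pigeonhole principle gives Assumption~\ref{as2} as soon as
\begin{equation}\label{count}
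2\eps\left\lfloor\frac{N-1}{p+2}\right\rfloor>\log\frac{\nu_+}{\nu_-}.
\end{equation}

\begin{theorem}\label{th1}
Consider (\ref{dyn}), (\ref{con}) under Assumption~\ref{as1}. Suppose that one of the following holds.

\textbf{a)} Assumption~\ref{as2} is satisfied, and the controller rejects on $\Hc(L,\eps)$.

\textbf{b)} $n'\ge3$, $F_2(x)$ is invertible for all $x$, and the controller rejects on $\Hall$.

Then some rest state $z_*$ is passive. Consequently, on the set of states reachable from $z_*$ by efforts, there is a finite, possibly nonsmooth function $S\ge0$ with $S(z_*)=0$ and the following property. For \emph{every} $H\in\Hall$, the separable energy
\[
\bar H(z,\omega)=S(z)+H(\omega)
\]
is nonincreasing along all closed-loop solutions for which $z(0)$ lies in that set. \hfill$\square$
\end{theorem}

\pf The last assertion follows from the first by Willems' construction~\cite{wlm}. Let $S(z)$ be the supremum of $W(t)$ over all inputs and all $t\ge0$, starting from $z$. Concatenation of inputs gives $S(z(t))+W(t)\le S(z(0))$. Since $S(z_*)=0$, the function $S$ is finite on the reachable set. In closed loop, $W$ is the increment of $H$.

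Now suppose that no rest state is passive. In each case we construct an admissible $H$ with an unbounded closed-loop solution, which is a contradiction.

\emph{Case a), Step 1: three hidden modes.} Choose $\nu_0$ strictly between $(1-\eps)\max\nu_j$ and $(1+\eps)\min\nu_j$. Replacing every $\nu_j$ by $\nu_0$ gives a matrix $L'$ with
\begin{equation}\label{strict}
(1-\eps)L\prec L'\prec(1+\eps)L .
\end{equation}
Consider the vectors $a\in\mathbb{C}^{p+3}$ such that $G_\omega^\top$ and all $J(x)$ annihilate both $(0,a)$ and $(0,\ii a)$. They form a complex subspace of real codimension at most $2p$, hence of complex dimension at least three. A unitary change of $w$ preserves the forms of $F_2$ and $L'$. After such a change, and after moving $p$ modes into $v$, we may assume that $w\in\mathbb{C}^3$ and that the effort $e=(e_v,e_w)$ acts as follows: $\dot z$ and $\dot v$ do not depend on $e_w$, and $\dot w=\ii e_w$.

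Next replace the three frequencies of $w$ by nearby numbers $\mu_1,\mu_2,\mu_3$, keeping (\ref{strict}), so that
\begin{equation}\label{dio}
\max_{j=2,3}|\exp(2\pi\ii k\mu_j/\mu_1)-1|\ge ck^{-2/3},\quad k=1,2,\dots
\end{equation}
Almost every pair of ratios has this property for some $c>0$. This follows from the Borel--Cantelli lemma, because $\sum k^{-4/3}<\infty$. Denote the resulting quadratic storage by
\[
H_0(\omega)=\tfrac12|v|_{L_v}^2+\tfrac12\sum_{j=1}^3\mu_j|w_j|^2 .
\]

\emph{Step 2: the trajectory.} Start at a rest state with $q=0$, and apply Lemma~\ref{lm2} with $\Delta=0$ infinitely many times in succession. Only finitely many different inputs occur. Hence $e$, $z$ and $q$ are smooth on $[0,\infty)$, and each of their derivatives is bounded, as are the functions themselves. Let $v(t)$ be the $v$-component of $q(t)$, and put
\[
g=e_v-L_vv,\qquad E(t)=\int_0^tg^\top\dot v\,dt'=W(t)-\tfrac12|v(t)|_{L_v}^2 .
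\]
Each input has bounded duration and delivers work greater than $c_0$. Therefore
\begin{equation}\label{grow}
E(t')-E(t)\ge c(t'-t)-C,\qquad t'\ge t\ge0 .
\end{equation}
Near $t=0$ we have $e=0$ and $x=x^*$, so $v$, $g$ and $E$ vanish there.

Let $\mu=\mu_1+\mu_2+\mu_3$. For a large number $\rho_0$, define
\begin{align*}
\rho(t)&=\big(\rho_0^2+2E(t)/\mu\big)^{1/2},\\
\gamma(t)&=\big(v(t),\ (\rho(t)\exp(\ii\mu_jt))_{j=1}^3\big),\\
\eta(t)&=\big(g(t),\ (-\ii\dot\rho(t)\exp(\ii\mu_jt))_{j=1}^3\big).
\end{align*}
Then $\rho\ge\rho_0/2\ge1$ and $\rho\to\infty$. Since $\dot\rho=\dot E/(\mu\rho)$,
\begin{equation}\label{bounds}
|\eta|+|\dot\eta|+|\ddot\eta|\le C,\qquad|\dot\gamma|+|\ddot\gamma|\le C\rho,
\end{equation}
and
\begin{equation}\label{normal}
\eta^\top\dot\gamma=g^\top\dot v-\mu\rho\dot\rho=0 .
\end{equation}
Here and in Steps 3 and 4, the constants depend neither on $\rho_0$ nor on the number $s$ introduced below.

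The effort $\nabla H_0(\gamma)+\eta$ has $v$-component $e_v$. Its $w_j$-component, multiplied by $\ii$, equals $(\dot\rho+\ii\mu_j\rho)\exp(\ii\mu_jt)$, which is the derivative of the $w_j$-component of $\gamma$. Thus $(z,\gamma)$ is an unbounded closed-loop solution for $H=H_0+h$, provided that
\begin{equation}\label{jet}
\nabla h(\gamma(t))=\eta(t),\qquad t\ge0 .
\end{equation}
By (\ref{strict}), it remains to find a smooth $h$ that satisfies (\ref{jet}), vanishes near the origin, and has a uniformly small Hessian.

\emph{Step 3: separation of the turns.} Fix $s\ge1$. We claim that, for all large $\rho_0\ge8s$,
\begin{equation}\label{sep}
|\gamma(t+2\pi k/\mu_1)-\gamma(t)|>2s,\quad t\ge0,\ k=1,2,\dots
\end{equation}
Let $\rho$ and $\rho'$ be the radii at the earlier and the later time. The squared distance between the $w_j$-components is
\[
(\rho'-\rho)^2+\rho\rho'|\exp(2\pi\ii k\mu_j/\mu_1)-1|^2 .
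\]
If (\ref{sep}) fails, then $|\rho'-\rho|\le2s\le\rho/2$. Hence $\rho'^2-\rho^2\le5s\rho$, and (\ref{grow}) gives $k\le Cs\rho$. Now (\ref{dio}) yields
\[
2s\ge c\rho k^{-2/3}\ge c\rho^{1/3}s^{-2/3}.
\]
This is false for large $\rho_0$, which proves the claim.

\emph{Step 4: the storage function.} Fix a smooth function $\chi$ that is supported in $\mathbb{B}$ and equals $1$ near the origin. The map $\Psi(\zeta)=\chi(\zeta/s)\zeta$ satisfies
\[
|\Psi|\le Cs,\qquad|D\Psi|\le C,\qquad|D^2\Psi|\le C/s .
\]
We use the angle of $w_1$ as a clock. For $w_1\ne0$, let $\mathcal{T}(\omega)$ be the set of $\tau\ge0$ with $\exp(\ii\mu_1\tau)=w_1/|w_1|$, and put
\begin{equation}\label{h}
h(\omega)=\sum_{\tau\in\mathcal{T}(\omega)}\eta(\tau)^\top\Psi\big(\omega-\gamma(\tau)\big).
\end{equation}
Locally, each $\tau$ is a smooth branch of $(\arg w_1)/\mu_1$. The sum is locally finite because $\rho\to\infty$. The restriction $\tau\ge0$ does not affect smoothness, because $\eta$ vanishes near $0$. All terms vanish when $|w_1|<\rho_0/2-s$. So $h$ extends by zero to a smooth function on $\R^{n'}$ that vanishes near the origin. By (\ref{sep}), each point lies in the support of at most one term.

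At $\omega=\gamma(t)$, this is the term with $\tau=t$. Since $\Psi(0)=0$ and $D\Psi(0)=I$, its gradient is $\eta-(\eta^\top\dot\gamma)\nabla\tau$. By (\ref{normal}), this proves (\ref{jet}).

On the support of a term, $|w_1|\ge\rho/2$, where $\rho=\rho(\tau)$. Hence $|D\tau|\le C/\rho$ and $|D^2\tau|\le C/\rho^2$. By (\ref{bounds}), the map $\zeta(\omega)=\omega-\gamma(\tau(\omega))$ satisfies $|D\zeta|\le C$ and $|D^2\zeta|\le C/\rho$. Differentiating (\ref{h}) twice gives
\[
|\nabla^2h|\le C\Big(\frac{s}{\rho^2}+\frac1\rho+\frac1s\Big)\le\frac Cs .
\]
Choose first $s$ and then $\rho_0$ large. Then $H_0+h\in\Hc(L,\eps)$, which completes case a).

\emph{Case b).} The controller rejects on $\Hc(I,1/2)$, so Lemma~\ref{lm2} applies. Take $\Delta\ne0$. By translation invariance, its inputs can be chained so that the $j$th one ends in $\operatorname{int}K\times(j\Delta+\mathbb{B})$.

We modify each input, before selecting the next, so that $q(\cdot)$ has no self-intersections. Since
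\[
e=F_2^{-1}(x)\big(\dot q+J^\top(x)\nabla H_1(x)\big),
\]
we may regard $\dot q$ as the input, and the system remains affine in it. The conclusions of Lemma~\ref{lm2} are open conditions. They therefore survive uniformly bounded changes of $\dot q$ that are small in $L^1$.

Suppose that $q$ is a smooth embedding on $[0,t_j]$, and append the next piece. Change $\dot q$ on a short interval after $t_j$ to make the curve smooth. It is then an embedding on a slightly longer interval than $[0,t_j]$. By Whitney's general position theorem~\cite{whi}, a smooth arc in dimension at least three can be $C^1$-approximated by embeddings, without change on a closed subinterval near which it is already an embedding. This gives an embedding on $[0,t_{j+1}]$. The first piece is treated in the same way.

By induction we obtain a smooth solution on $[0,\infty)$ for which $q$ is an injective immersion, $|q(t)|\to\infty$ and $W(t)\to\infty$. Its image is a closed embedded ray. Choose $a$ with $a+W\ge1$. The function $r\mapsto\inf\{a+W(t):|q(t)|\ge r\}$ is nondecreasing and tends to infinity. Hence there is $V\in\Hall$ with $V(q(t))<a+W(t)$ for all $t$.

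Near each point of the ray, choose a smooth function $\tau(\omega)$ with $\tau(q(t))=t$. At the endpoint, first prolong $q$ and $e$ smoothly, and prolong $W$ by $\dot W=e^\top\dot q$. The local function
\[
a+W(\tau)+e(\tau)^\top\big(\omega-q(\tau)\big)
\]
has value $a+W(t)$ and gradient $e(t)$ at $q(t)$. It exceeds $V$ on a small enough neighborhood. Use a partition of unity to glue these local functions to the function $V$ on the complement of the ray. The result is a smooth $H\ge V$ with $\nabla H(q(t))=e(t)$. Thus $H\in\Hall$, and $(z,q)$ is an unbounded closed-loop solution. \hfill$\blacksquare$

If $R_2\succeq0$, the solution constructed in case a) also fails to satisfy $x\to x^*$. Indeed, $e$ is bounded and $\dot W\le-e^\top J^\top\nabla H_1$, so convergence of $x$ would contradict (\ref{grow}).

\begin{remark}\label{re1}
Theorem~\ref{th1}a becomes false if only quadratic storage functions are admitted. Take $n=m=1$, $H_1=x^2/2$, $F_1=-1$, $G=1$, $F_2=\ii$ on $\mathbb{C}^4$, and $J=-G_\omega^\top$ constant with $|J|=1$. Use the controller
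\[
u=D(s)x,\qquad D(s)=\frac{400s}{(s+100)^2}.
\]
For $H=\frac12|\omega|_{L'}^2$ with $0\prec L'\preceq2I$, the generator splits into a bounded part that is decoupled from the plant and a minimal part. The latter has the positive real transfer function $\Gamma(s)=2JL'(sI-F_2L')^{-1}J^\top$. The characteristic equation is $s+1-D+\Gamma=0$.

Let $\operatorname{Re}s\ge0$. If $|s|\le10$, then $|D|\le0.4$, and the left side has positive real part. If $|s|\ge10$, then $|D|+|\Gamma|\le2.5<|s+1|$. So the controller rejects for all these quadratic functions.

Its only rest state is the origin. This state is not passive, because the stable transfer function $1/(s+1-D)$ has negative real part at $s=100\ii$. Here $p=1$, so the controller fails on $\Hc(I,\eps)$ for every $\eps\in(0,1)$. An arbitrarily weak anharmonicity thus exposes a lack of passivity at a hundred times the frequency of the generator. \hfill$\square$
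\end{remark}

\subsection{Existence of a rejecting controller}
Theorem~\ref{th1} reduces a question about all controllers to a passivation problem. We solve that problem under the following assumption.

\begin{asum}\label{as3}
\textbf{a)} $J(x)=G(x)J_n$, where $J_n$ and $R_2$ are constant. Both $J_n$ and $B_n:=J_n-G_\omega^\top$ map $\operatorname{null}(R_2)$ onto $\R^m$.

\textbf{b)} $R_1(x)\succ0$ for all $x$. The function $H_1-H_1(x^*)$ is proper, $x^*$ is its only critical point, and $Q:=\nabla^2H_1(x^*)\succ0$.

\textbf{c)} Either $m=1$, or $G$ is constant and $H_1=\frac12|x-x^*|_Q^2$. \hfill$\square$
\end{asum}

Put $y=G^\top\nabla H_1$ and $M=G^\top(x^*)QG(x^*)$.

\begin{theorem}\label{th2}
Let Assumptions~\ref{as1}a and~\ref{as3} hold. Let $\Hc=\Hc(L,\eps)$ with Assumption~\ref{as2} satisfied, or let $\Hc=\Hall$ with $n'\ge3$ and $F_2(x)$ invertible for all $x$. The following are equivalent.
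\begin{itemize}
\item[(i)] Some controller with a bounded set of rest states rejects on $\Hc$.
\item[(ii)] $R_2\succeq0$, and there is $P=P^\top\succ0$ such that
\begin{equation}\label{coll}
MB_ne=PJ_ne\quad\text{for all }e\in\operatorname{null}(R_2).
\end{equation}
\item[(iii)] Some static feedback rejects on $\Hall$ and makes the closed loop PH with Hamiltonian $S(x)+H(\omega)$, where $S$ is smooth, proper and independent of $H$. \hfill$\square$
\end{itemize}
\end{theorem}

\pf Clearly (iii) implies (i).

Assume (i), and let $z_*$ be the passive rest state of Theorem~\ref{th1}. Let $\psi:[0,1]\to\R^{n'}$ be piecewise smooth and continuous, with $\psi(0)=0$. Starting from $z_*$, apply $e(t)=\psi'(t/\tau)$ on $[0,\tau]$, where $\tau$ is small. The drift $F_1\nabla H_1+G\alpha$ vanishes at $z_*$, and $z-z_*=O(\tau)$. Hence $y(\tau\sigma)=\tau MB_n\psi(\sigma)+O(\tau^2)$ for $\sigma\in[0,1]$, and
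\begin{align*}
0\le-W(\tau)&=\tau\int_0^1\psi'^\top R_2\psi'\,d\sigma\\
&\quad+\tau^2\int_0^1\psi'^\top J_n^\top MB_n\psi\,d\sigma+O(\tau^3).
\end{align*}
Letting $\tau\to0$ gives $R_2\succeq0$. For paths in $\operatorname{null}(R_2)$, the second integral must be nonnegative. Reversing a closed path changes its sign, so it vanishes on closed paths. Triangular paths then show that the bilinear form $J_n^\top MB_n$ is symmetric on $\operatorname{null}(R_2)$. Straight paths show that it is positive semidefinite there.

Let $\bar J$ and $\bar B$ represent $J_n$ and $B_n$ in a basis of $\operatorname{null}(R_2)$. Both have full row rank. Multiplying $\bar J^\top M\bar B=\bar B^\top M\bar J$ by a left inverse of $\bar J^\top$ gives $M\bar B=P\bar J$ for some $P$, which must have rank $m$. Since $\bar J^\top P\bar J$ is symmetric and positive semidefinite, $P=P^\top\succ0$. This proves (ii).

Assume (ii). We use feedback passivation, as in~\cite{biw}, to obtain
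\begin{equation}\label{sdot}
\dot S=-\varrho(x)-k|y|^2+y^\top P^{-1}MB_ne,
\end{equation}
where $k>0$ is a gain, $\varrho\ge0$, and $\varrho+|y|^2$ vanishes only at $x^*$. If $m=1$, take
\[
S=\frac MP\big(H_1-H_1(x^*)\big),\qquad u=-\frac{kP}{M}\,y .
\]
Then (\ref{sdot}) holds with $\varrho=(M/P)|\nabla H_1|_{R_1}^2$.

In the quadratic case, translate $x^*$ to $0$ and put $\bar x=x-GM^{-1}y$, so that $G^\top Q\bar x=0$. Take
\begin{align*}
S&=\tfrac12|\bar x|_Q^2+\tfrac12|y|_{P^{-1}}^2,\\
Mu&=-G^\top QF_1Qx-P\big(ky+M^{-1}G^\top QF_1^\top Q\bar x\big).
\end{align*}
We have $\dot y=G^\top QF_1Qx+M(u+B_ne)$ and
\[
\tfrac{d}{dt}\tfrac12|\bar x|_Q^2=-|Q\bar x|_{R_1}^2+\bar x^\top QF_1QGM^{-1}y .
\]
This gives (\ref{sdot}) with $\varrho=|Q\bar x|_{R_1}^2$.

By (\ref{coll}), the matrix $\Lambda=P^{-1}MB_n-J_n$ vanishes on $\operatorname{null}(R_2)$. Hence $|\Lambda e|^2\le4k_0|e|_{R_2}^2$ for some $k_0\ge0$. With $k=k_0+1$, every $H\in\Hall$ satisfies
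\begin{align*}
\tfrac{d}{dt}(S+H)&=-\varrho-k|y|^2+y^\top\Lambda e-|e|_{R_2}^2\\
&\le-\varrho-|y|^2 .
\end{align*}
Since $S+H$ is proper, all solutions are bounded. LaSalle's principle gives $x\to x^*$.

Finally, in both cases the closed-loop vector field has the form $\mathfrak{F}(x)\nabla(S+H)$. The last inequality is algebraic: it remains valid when the coefficient matrices are frozen and the gradient is replaced by an arbitrary vector. Thus $\mathfrak{F}+\mathfrak{F}^\top\preceq0$, which proves (iii). \hfill$\blacksquare$

For fixed $p$ and a fixed frequency band, (\ref{count}) holds once $\eps$ exceeds a multiple of $1/N$. The next result shows that this order cannot be improved.

Let $N\ge7$, and let $\nu_j$ be the $(j-\frac12)/N$ quantile of the symmetric triangular probability density on $[1,2]$. Take $n=m=1$, $H_1=x^2/2$, $F_1=-1$, $G=1$, $F_2=\ii$ on $\mathbb{C}^N$, $|\omega|_L^2=\sum_j\nu_j|\omega_j|^2$, and
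\begin{equation}\label{ex}
J_ne=\frac1{\sqrt N}\sum_{j=1}^N\operatorname{Re}e_j,\qquad
B_ne=\frac1{\sqrt N}\sum_{j=1}^N\frac{\operatorname{Re}e_j}{\nu_j}.
\end{equation}

\begin{theorem}\label{th3}
For this system, no controller with a bounded set of rest states rejects on $\Hc(L,\eps)$ if $2/(N-4)\le\eps<1$. There is an absolute constant $c_1>0$ such that $u=0$ rejects on $\Hc(L,\eps)$ if $\eps\le c_1/N$. \hfill$\square$
\end{theorem}

\pf Here $p=2$. The $N-4$ differences $\nu_{j+4}-\nu_j$ have sum at most $4$, and all $\nu_j$ exceed $1$. So five consecutive frequencies satisfy Assumption~\ref{as2} if $\eps\ge2/(N-4)$. Since $B_n$ is not a multiple of $J_n$, condition (\ref{coll}) fails. The first assertion follows from Theorem~\ref{th2}.

Let $A$ be the closed-loop matrix for $u=0$ and $H=\frac12|\omega|_L^2$. The Appendix proves that
\begin{equation}\label{decay}
|\exp(At)|\le C\exp(-ct/N),\qquad t\ge0,
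\end{equation}
with absolute constants. For $H\in\Hc(L,\eps)$ we have $|\nabla H-L\omega|\le2\eps|\omega|$. The closed-loop vector field therefore differs from the linear one by at most $4\eps|\omega|$. Variation of constants and Gronwall's inequality give global exponential stability whenever $4C\eps<c/N$. \hfill$\blacksquare$

\textbf{Discussion:} Under the assumptions of Theorem~\ref{th2}, tolerating a storage error larger than the width of one frequency cluster is as difficult as tolerating every storage function. Dynamic or adaptive feedback with a bounded set of rest states solves no instance that static feedback cannot solve. In particular, no such controller rejects when $R_2$ has a negative eigenvalue. For the coupling $J_n=\kappa G_\omega^\top$ considered in~\cite{har}, Assumption~\ref{as3}a requires $\kappa\ne0,1$, and (\ref{coll}) gives $P=(1-1/\kappa)M$. The problem is then solvable exactly when $R_2\succeq0$ and $\kappa\notin[0,1]$.

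\begin{remark}\label{re2}
In~\cite{fer1,fer2,har}, a closed-loop energy balance is a design choice. Theorem~\ref{th1} gives conditions under which the control objective itself imposes one. Compared with~\cite{col,kho}, the system shown to be passive is nonlinear and may be adaptive. Compared with~\cite{str,kha}, the environment has a prescribed dimension and structure. In case a), its energy is also strongly convex and close to a prescribed quadratic function.

Three restrictions should be kept in mind. Case a) needs exactly undamped modes. If there are several rest states, passivity is obtained for at least one of them. Adaptive laws whose set of rest states is unbounded, such as unprojected gradient laws, are not covered. \hfill$\square$
\end{remark}

\appendix
\section*{Proof of the Decay Estimate}
All constants below are independent of $N$. The linear closed loop is
\[
\dot x=-x+\frac1{\sqrt N}\sum_j\operatorname{Re}\omega_j,\qquad
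\dot\omega_j=\ii\nu_j\omega_j-\frac{x}{\sqrt N}.
\]
The function $V=\frac12(x^2+|\omega|^2)$ satisfies $\dot V=-x^2$. Put $T=8\pi N$, and let $\|\cdot\|$ be the norm of $L^2(0,T+1)$. It suffices to prove $V(0)\le C\|x\|^2$. Then $V$ decreases by a fixed fraction on every interval of length $T+1$, which gives (\ref{decay}).

Eliminating $\omega$ yields
\begin{equation}\label{volt}
\dot x+x=\delta-b*x,\qquad b(t)=\frac1N\sum_j\cos\nu_jt,
\end{equation}
where $*$ is causal convolution and
\[
\delta(t)=\frac1{\sqrt N}\sum_j\operatorname{Re}\big(\omega_j(0)\exp(\ii\nu_jt)\big).
\]

We first bound the convolution. Let $\sigma$ be the triangular density, and let $\operatorname{Re}s=1/N$. The function $\nu\mapsto(s-\ii\nu)^{-1}$ has total variation $\pi N$. Each $\nu_j$ lies in its own interval of $\sigma$-mass $1/N$. Hence
\[
\Big|\frac1N\sum_j\frac1{s-\ii\nu_j}-\int\frac{\sigma(\nu)\,d\nu}{s-\ii\nu}\Big|\le\pi .
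\]
The integral is uniformly bounded. To see this, subtract $\sigma(\operatorname{Im}s)$ from $\sigma$ on $|\nu-\operatorname{Im}s|\le1$ and use that $\sigma$ is Lipschitz on $\R$. The same holds with $-\nu_j$ in place of $\nu_j$. So the Laplace transform of $b$ is uniformly bounded on $\operatorname{Re}s=1/N$, and Plancherel's theorem gives
\[
\|b*x\|\le C\exp\big((T+1)/N\big)\|x\|\le C\|x\| .
\]

Ingham's inequality~\cite{ing} states the following. If real numbers $\lambda_k$ have gaps at least $g$, and $I$ is an interval of length $4\pi/g$, then $\int_I|\sum_ka_k\exp(\ii\lambda_kt)|^2dt$ lies between two absolute positive multiples of $|I|\sum_k|a_k|^2$. Since $\sigma\le2$, the numbers $\pm\nu_j$ have gaps at least $1/(2N)$. In particular, $\|\delta\|\le C|\omega(0)|$.

Fix a smooth $\varphi\ge0$ that is supported in $(0,1)$ and has integral one. Its Fourier transform has modulus at least $\cos1$ on $[-2,2]$. On $[1,T+1]$, equation (\ref{volt}) gives
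\[
\varphi*\delta=(\dot\varphi+\varphi)*x+\varphi*b*x .
\]
Ingham's lower bound, applied to the left side, yields $|\omega(0)|\le C\|x\|$. Then (\ref{volt}) gives $\|\dot x\|\le C\|x\|$, and so
\[
|x(0)|\le\int_0^1(|x|+|\dot x|)\,dt\le C\|x\| .
\]
Thus $V(0)\le C\|x\|^2$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{fer1} J. Ferguson, A. Donaire, R. Ortega, and R. H. Middleton, ``Matched disturbance rejection for a class of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 65, 2020.
\bibitem{fer2} J. Ferguson, D. Wu, and R. Ortega, ``On matched disturbance suppression for port-Hamiltonian systems,'' \emph{IEEE Control Syst. Lett.}, vol. 4, 2020.
\bibitem{li} B. Li, H.-C. Zhou, and G. Weiss, ``The linear regulator problem for passive systems with strong stability,'' arXiv:2607.07337, 2026.
\bibitem{he} C. He and J. Huang, ``A canonical internal model for disturbance rejection for a class of nonlinear systems subject to trigonometric-polynomial disturbances,'' arXiv:2601.09471, 2026.
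\bibitem{har} M. R. J. Harandi et al., ``Matched disturbance rejection for port-Hamiltonian systems with coupled dynamics,'' arXiv:2608.11490, 2026.
\bibitem{bin} M. Bin, D. Astolfi, and L. Marconi, ``About robustness of control systems embedding an internal model,'' \emph{IEEE Trans. Autom. Control}, vol. 68, 2023.
\bibitem{col} J. E. Colgate and N. Hogan, ``Robust control of dynamically interacting systems,'' \emph{Int. J. Control}, vol. 48, pp. 65--88, 1988.
\bibitem{kho} S. Z. Khong and A. van der Schaft, ``On the converse of the passivity and small-gain theorems for input-output maps,'' \emph{Automatica}, vol. 97, 2018; arXiv:1707.00148.
\bibitem{str} S. Stramigioli, ``Energy-aware robotics,'' in \emph{Mathematical Control Theory I}, Lecture Notes in Control and Information Sciences 461, Springer, 2015, pp. 37--50.
\bibitem{kha} A. Kharitenko and C. W. Scherer, ``On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities,'' arXiv:2210.14992, 2022.
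\bibitem{aey} D. Aeyels, ``Generic observability of differentiable systems,'' \emph{SIAM J. Control Optim.}, vol. 19, 1981.
\bibitem{wil} J. Williamson, ``On the algebraic problem concerning the normal forms of linear dynamical systems,'' \emph{Amer. J. Math.}, vol. 58, 1936.
\bibitem{wlm} J. C. Willems, ``Dissipative dynamical systems, Part I: General theory,'' \emph{Arch. Rational Mech. Anal.}, vol. 45, 1972.
\bibitem{whi} H. Whitney, ``Differentiable manifolds,'' \emph{Ann. of Math.}, vol. 37, 1936.
\bibitem{biw} C. I. Byrnes, A. Isidori, and J. C. Willems, ``Passivity, feedback equivalence, and the global stabilization of minimum phase nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 36, 1991.
\bibitem{ing} A. E. Ingham, ``Some trigonometrical inequalities with applications to the theory of series,'' \emph{Math. Z.}, vol. 41, 1936.
\end{thebibliography}

\end{document}
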